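\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\avg}[1]{\langle #1\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\Large\bf A Short Proof of Vibrational Stabilizability\\ for Linear Networks of Stable Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupling can destabilize a network whose nodes are all stable. Vibrational control seeks to restore stability without measurements, by adding zero-mean oscillations to the existing node and edge parameters. Nobili, Qin, Avizzano, Bassett, and Pasqualetti showed that this is possible for a linear network of stable nodes if opposite edges have equal signs and the one-way edges form no cycle. We give a direct proof, consisting of one diagonal change of variables and one scalar inequality. It needs no averaging theorem and no graph theory, and it shows that the sign and cycle conditions can both be dropped. The input is explicit, acts on nodes and edges, and can be constructed for any prescribed frequency. Under the two original conditions, a separate argument gives a fixed waveform that acts on one edge of each opposite pair and stabilizes at all sufficiently high frequencies.
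\end{abstract}

\section{Introduction}

An unstable system can sometimes be stabilized by letting its parameters oscillate about their nominal values. This strategy, called vibrational control \cite{Meerkov,BBM}, is attractive for networks whose states are hard to observe. A network, however, limits where the oscillations can be placed, because a missing connection cannot be vibrated. The main theorem of Nobili \emph{et al.} \cite[Th.~1]{Nobili} states that a linear network of stable nodes can be stabilized despite this limit, provided that opposite edges have equal signs and the remaining edges form an acyclic graph. This paper gives a short proof of that theorem.

\textbf{Related work}.
The proof in \cite{Nobili} selects control edges by an iterative algorithm and drives them at incommensurable frequencies. It then relies on Meerkov's computation of the averaged matrix \cite{Meerkov} and on an averaging theorem for quasiperiodic systems. The later designs in \cite{QinNetworks,QinCluster} also rest on averaging, and \cite{QinNetworks} points out that simultaneous vibrations can alter edges that were not targeted. Without a sparsity constraint, systems with negative trace can be stabilized by rotation \cite{CDI}. The sparsity patterns that support some stable time-varying system are characterized in \cite{BBLZ}, where, in contrast to our problem, the mean of the system matrix is not prescribed. Vibrational control outside the averaging regime is studied in \cite{BW}.

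Our main proof borrows two known devices. Absorbing a vibration into a periodic change of variables is classical \cite{Meerkov,BBM}. The particular scaling that we use is known in physics as an imaginary gauge transformation \cite{HN}, and oscillating versions appear in \cite{Longhi}.

\textbf{Paper contribution}.
First, we pair this scaling with edge vibrations that nearly switch off each edge whenever the scaling amplifies it. Stability can then be read from the Euclidean norm. This proves \cite[Th.~1]{Nobili} for every linear network of stable nodes, without edge selection, an averaged matrix, or a high-frequency limit. The entire proof is in Section~\ref{sec:main} and uses no lemma. Second, under the sign and cycle conditions of \cite{Nobili}, Section~\ref{sec:design} independently recovers stabilization by high-frequency sinusoids on the edges selected there. Sinusoids remove those edges from the averaged network to any desired accuracy, and non-overlapping pulses remove them exactly.

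\textbf{Notation}.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\avg{f}$ for the time average of $f$. The edge from node $\ell$ to node $k$ is $(\ell,k)$. A DAG is a directed graph without directed cycles.

\section{Problem formulation}

\subsection{Network model}

Let $\CG$ be a directed graph without self-loops on the nodes $1,\dots,n$. Its edges $(\ell,k)$ have real weights $a_{k\ell}\neq0$, and all other entries of $A=[a_{k\ell}]$ are zero. With $D=\operatorname{diag}(d_1,\dots,d_n)$, the network system is
\begin{equation}\label{eq:sys}
\dot x=Mx,\qquad M=[m_{k\ell}]=D+A .
\end{equation}

\begin{assumption}\label{as:stable}
Every node is stable: $d_k<0$ for all $k$.
\end{assumption}

An edge is \emph{bidirected} if its reverse is also an edge, and \emph{unidirected} otherwise. The other hypotheses of \cite{Nobili}, which we need only in Section~\ref{sec:design}, are the following.

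\begin{assumption}\label{as:graph}
We have $a_{k\ell}a_{\ell k}\ge0$ for all $k,\ell$, and the unidirected edges form a DAG.
\end{assumption}

\subsection{Admissible vibrations}

An input $V(s)=[v_{k\ell}(s)]$ is \emph{admissible} if it is piecewise continuous and periodic, has zero mean, and satisfies $v_{k\ell}\equiv0$ whenever $m_{k\ell}=0$. As in \cite{Nobili,QinNetworks}, both the node parameters and the existing edge weights may thus be vibrated. For $\varepsilon>0$, the controlled system is
\begin{equation}\label{eq:ctl}
\dot x=\Big(M+\frac1\varepsilon V\Big(\frac t\varepsilon\Big)\Big)x .
\end{equation}

\begin{definition}[{\cite[Def.~1]{Nobili}}]\label{def:vs}
We call \eqref{eq:sys} \emph{vibrationally stabilizable} if \eqref{eq:ctl} is asymptotically stable for some admissible $V$ and some $\varepsilon>0$.
\end{definition}

Quasiperiodic inputs are also allowed in \cite{Nobili}, but we will not need them. In these terms, \cite[Th.~1]{Nobili} says that Assumptions~\ref{as:stable} and~\ref{as:graph} imply vibrational stabilizability.

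\section{Stabilization of Networks of Stable Nodes}

\subsection{Stabilizability without averaging}\label{sec:main}

Let $\delta=\min_k|d_k|$ and $\alpha=\|A\|_F$.

\begin{theorem}[\textbf{Vibrational stabilizability}]\label{th:main}
Under Assumption~\ref{as:stable}, the system \eqref{eq:sys} is vibrationally stabilizable. Specifically, for any $\varepsilon>0$ and any $K>\pi\alpha/(2\delta)$, the input
\begin{equation}\label{eq:input}
\begin{aligned}
v_{kk}(s)&=kK\cos s,\\
v_{k\ell}(s)&=\varepsilon\,a_{k\ell}\tanh\big((k-\ell)K\sin s\big),\quad k\ne\ell,
\end{aligned}
\end{equation}
is admissible and makes \eqref{eq:ctl} exponentially stable.
\end{theorem}

\begin{proof}
The input is $2\pi$-periodic with zero mean because $V(s+\pi)=-V(s)$. It vanishes wherever $M$ does because every $d_k$ is nonzero. With $\phi(t)=K\sin(t/\varepsilon)$, the system \eqref{eq:ctl} reads
\[
\dot x_k=(d_k+k\dot\phi)x_k+\sum_{\ell\ne k}a_{k\ell}\big[1+\tanh((k-\ell)\phi)\big]x_\ell .
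\]
Put $z_k=e^{-k\phi}x_k$. Since $(1+\tanh y)e^{-y}=1/\cosh y$,
\[
\dot z_k=d_kz_k+\sum_{\ell\ne k}\frac{a_{k\ell}}{\cosh((k-\ell)\phi)}\,z_\ell .
\]
As $|k-\ell|\ge1$, the coupling matrix here has Frobenius norm at most $\alpha/\cosh\phi$. Therefore
\begin{equation}\label{eq:energy}
\frac{d}{dt}|z|^2\le 2\Big(-\delta+\frac{\alpha}{\cosh\phi}\Big)|z|^2 .
\end{equation}
The factor in parentheses is periodic. Its mean is negative, because $\sin s\ge2s/\pi$ on $[0,\pi/2]$ gives
\[
\Big\langle\frac1{\cosh\phi}\Big\rangle
\le\frac2\pi\int_0^\infty\frac{ds}{\cosh(2Ks/\pi)}=\frac{\pi}{2K}.
\]
Integrating \eqref{eq:energy} shows that $z$ decays exponentially. Since $\phi$ is bounded, so does $x$.
\end{proof}

The node vibrations rescale the states so that, during one half of each period, edges leading to higher indices are weakened and edges leading to lower indices are strengthened. During the other half, the roles are exchanged. The edge vibrations preserve the mean weight of each edge, but deliver most of that weight while the edge is weakened.

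\begin{example}
Let $\CG$ be a directed $3$-cycle with weights $2$, and let $D=-I$. Then $M$ has the eigenvalue $1$, and Assumption~\ref{as:graph} fails. Since $\pi\alpha/(2\delta)=\pi\sqrt3<6$, the input \eqref{eq:input} with $K=6$ stabilizes the system for every $\varepsilon>0$.
\end{example}

\begin{remark}
The factor $\varepsilon$ in \eqref{eq:input} keeps each controlled edge weight between $0$ and $2a_{k\ell}$, however high the frequency. On the other hand, the scaling between $x$ and $z$ reaches $e^{nK}$, so the state may make large excursions within a period.
\end{remark}

\subsection{Design with vibrations on selected edges}\label{sec:design}

The proof of \cite[Th.~1]{Nobili} is now complete. That paper also gives a design \cite[Th.~2]{Nobili} in which $V$ is independent of $\varepsilon$ and acts on selected edges only. To obtain such inputs, we follow its plan of deleting edges from the averaged network.

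Suppose that $\Psi'=V\Psi$ has an invertible $2\pi$-periodic matrix solution. We call $\bar M=\avg{\Psi^{-1}M\Psi}$ the \emph{functional matrix}. Another choice of $\Psi$ changes it only by a similarity. We use the periodic case of the averaging principle, which is proved in the Appendix.

\begin{lemma}\label{lem:avg}
If $\bar M$ is Hurwitz, then \eqref{eq:ctl} is exponentially stable for all sufficiently small $\varepsilon>0$.
\end{lemma}

A \emph{target set} consists of one edge from each bidirected pair, chosen so that deleting these edges leaves a DAG. Every output of \cite[Alg.~1]{Nobili} is a target set. Let $T$ be the matrix $M$ with the weights of the target edges set to zero.

\begin{theorem}[\textbf{Design on selected edges}]\label{th:design}
Under Assumptions~\ref{as:stable} and~\ref{as:graph}, a target set exists. For every target set, there is an admissible $V$, supported on that set and independent of $\varepsilon$, such that $\bar M$ is Hurwitz and \eqref{eq:ctl} is exponentially stable for all sufficiently small $\varepsilon>0$. Moreover, either one of the following can be arranged:

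(I) $V$ is smooth and $\bar M=T$;

(II) $v_{k\ell}(s)=\mu_{k\ell}\sin(\omega_{k\ell}s)$, and $\bar M$ is within any prescribed positive distance of $T$.
\end{theorem}

We keep the edges from interfering with each other by two standard devices: separation in time for (I), and separation in frequency for (II). The amplitudes in (II) are those used for a single edge in \cite[Cor.~1]{QinNetworks}.

\begin{proof}
Number the nodes so that every unidirected edge leads to a lower index. The edges leading to higher indices then form a target set.

Given any target set, number the nodes so that all other edges lead to lower indices. Then $T$ is upper triangular with diagonal $D$, and hence Hurwitz. The target edges $(\ell_r,k_r)$, $r=1,\dots,m$, are reverses of remaining edges, so $\ell_r<k_r$. Let $E_r$ have a single nonzero entry, equal to $1$, in row $k_r$ and column $\ell_r$. Put $\rho_r=a_{k_r\ell_r}/a_{\ell_rk_r}>0$. Since $E_rME_r=a_{\ell_rk_r}E_r$,
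\begin{equation}\label{eq:T}
T=M-\sum_r\rho_rE_rME_r .
\end{equation}
We take $V=U'$ with $U=\sum_ru_rE_r$, where the $u_r$ are smooth and $2\pi$-periodic, $\avg{u_r}=0$, and $\avg{u_r^2}=\rho_r$. Every such input is admissible.

For (I), choose the $u_r$ with disjoint supports. As $E_r^2=0$, we get $U^2=U'U=0$. Thus $\Psi=I+U$ solves $\Psi'=V\Psi$, its inverse is $I-U$, and \eqref{eq:T} gives
\[
\bar M=\avg{(I-U)M(I+U)}=M-\avg{UMU}=T .
\]
For (II), take $q$ large in Lemma~\ref{lem:sin} below. In both cases $\bar M$ is Hurwitz, and Lemma~\ref{lem:avg} applies.
\end{proof}

\begin{lemma}\label{lem:sin}
In the notation above, list the target edges so that $\ell_1\ge\dots\ge\ell_m$, and let $u_r(s)=-\sqrt{2\rho_r}\cos(q^rs)$ for an integer $q\ge3$. Then $\Psi'=V\Psi$ has an invertible $2\pi$-periodic solution for which $\bar M=T+O(1/q)$ as $q\to\infty$.
\end{lemma}

The proof is in the Appendix.

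\begin{remark}
Theorem~\ref{th:design} differs from \cite[Th.~2]{Nobili} in two respects. We read the range printed there as $\varepsilon>\varepsilon^*$ to mean $\varepsilon<\varepsilon^*$, which is what averaging provides. Also, that theorem asserts $\bar M=T$ exactly for pure sinusoids, which we do not claim. Stability does not require this equality. The next example shows that it can fail for the incommensurable frequencies used in \cite{Nobili}.
\end{remark}

\begin{example}
Let $n=3$, $D=-I$, $a_{31}=0$, and let the other five weights equal $1$. Drive the target edges $(1,2)$ and $(2,3)$ by $v_{21}=(b\cos\omega s)'$ and $v_{32}=(c\cos\nu s)'$, with $bc\neq0$ and $\omega/\nu$ irrational. A unit lower-triangular solution $\Psi$, now quasiperiodic, has $\Psi_{21}=b\cos\omega s$, $\Psi_{32}=c\cos\nu s$, and
\[
\Psi_{31}=\frac{bc\nu}{2}\Big(\frac{\cos((\nu+\omega)s)}{\nu+\omega}+\frac{\cos((\nu-\omega)s)}{\nu-\omega}\Big).
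\]
With $p_1=1-b^2/2$ and $p_2=1-c^2/2$, averaging gives
\[
\bar M+I=\begin{bmatrix}0&1&1\\p_1&0&1\\-\gamma&p_2&0\end{bmatrix},\qquad
\gamma=\frac{(bc\,\omega\nu)^2}{2(\nu^2-\omega^2)^2}>0 .
\]
A new edge $(1,3)$ has appeared. No other choice of $\Psi$ gives $T$, since $\bar M+I$ would then be nilpotent. That requires $p_1+p_2=p_1p_2=\gamma>0$, which is impossible for $p_1,p_2<1$.
\end{example}

\section{Conclusions}

When both nodes and existing edges may be vibrated, every linear network of stable nodes is vibrationally stabilizable, and a single norm estimate proves it. We used the sign and cycle conditions of \cite{Nobili} only to obtain a fixed waveform on one edge of each bidirected pair. We have not tried to minimize input amplitudes or transients.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
In the time $s=t/\varepsilon$, the variable $z=\Psi^{-1}x$ satisfies $z'=\varepsilon\Psi^{-1}M\Psi z$. By Picard iteration, its transition matrix over one period is $I+2\pi\varepsilon(\bar M+O(\varepsilon))$. The eigenvalues of this matrix are $1+2\pi\varepsilon\lambda$, where, for small $\varepsilon$, the numbers $\lambda$ stay in a fixed compact subset of the open left half-plane. Hence
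\[
|1+2\pi\varepsilon\lambda|^2=1+4\pi\varepsilon\operatorname{Re}\lambda+O(\varepsilon^2)<1
\]
for small $\varepsilon$, so $z$ and $x=\Psi z$ decay exponentially.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sin}]
If $E_rE_{r'}\ne0$, then $\ell_r=k_{r'}>\ell_{r'}$, so $r<r'$. Thus $E_{r_1}\cdots E_{r_j}$ can be nonzero only for an increasing tuple $r_1<\dots<r_j$. Call the numbers $\omega=\pm q^{r_1}\pm\dots\pm q^{r_j}$ the frequencies of that tuple. Since $q\ge3$, they satisfy $|\omega|\ge q^{r_j}/2$. Different tuples share no frequency, because base-$q$ expansions with digits $0,\pm1$ are unique.

Let $f_r=u_r$. For a longer increasing tuple, let $f_{r_1\dots r_j}$ be the zero-mean primitive of $u_{r_1}'f_{r_2\dots r_j}$. By induction, this is a trigonometric polynomial containing only the frequencies of its tuple. Its coefficients are $O(q^{1-j})$, since each step multiplies a coefficient by $O(q^{r_1}/|\omega|)=O(1/q)$. Summing over all nonempty increasing tuples, set
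\[
\Psi=I+\sum f_{r_1\dots r_j}E_{r_1}\cdots E_{r_j}.
\]
This matrix is $2\pi$-periodic and unit lower triangular, and termwise differentiation gives $\Psi'=V\Psi$. Uniformly in $s$,
\[
\Psi=I+U+O(1/q),\quad
\Psi^{-1}=\sum_{j=0}^{n-1}(-U)^j+O(1/q),
\]
because $\Psi^{-1}=\sum_{j<n}(I-\Psi)^j$ and $U$ is bounded independently of $q$.

For $j\ge1$, the matrix $U^j$ contains only frequencies of tuples of length $j$. Hence $\avg{U^jM}=0$ for $j\ge1$, and $\avg{U^jMU}=0$ for $j\ne1$. It follows that $\bar M=M-\avg{UMU}+O(1/q)$. Finally, $\avg{u_ru_{r'}}=0$ for $r\ne r'$, so $\avg{UMU}=\sum_r\rho_rE_rME_r$, and \eqref{eq:T} gives the claim.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Meerkov}
S.~M. Meerkov, ``Principle of vibrational control: Theory and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~25, no.~4, pp. 755--762, 1980.

\bibitem{BBM}
R.~E. Bellman, J.~Bentsman, and S.~M. Meerkov, ``On vibrational stabilizability of nonlinear systems,'' \emph{J. Optim. Theory Appl.}, vol.~46, no.~4, 1985.

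\bibitem{Nobili}
A.~M. Nobili, Y.~Qin, C.~A. Avizzano, D.~S. Bassett, and F.~Pasqualetti, ``Vibrational stabilization of complex network systems,'' arXiv:2308.05823, 2023.

\bibitem{QinNetworks}
Y.~Qin, F.~Pasqualetti, D.~S. Bassett, and M.~van Gerven, ``Vibrational control of complex networks,'' arXiv:2408.08263, 2024.

\bibitem{QinCluster}
Y.~Qin, A.~M. Nobili, D.~S. Bassett, and F.~Pasqualetti, ``Vibrational stabilization of cluster synchronization in oscillator networks,'' arXiv:2509.17111, 2025.

\bibitem{CDI}
H.~Crauel, T.~Damm, and A.~Ilchmann, ``Stabilization of linear systems by rotation,'' \emph{J. Differential Equations}, vol.~234, pp. 412--438, 2007.

\bibitem{BBLZ}
M.-A. Belabbas, V.~Bivziuk, D.~Liberzon, and V.~Zharnitsky, ``Stability of non-autonomous linear systems with restricted connectivity,'' arXiv:2612.14074, 2026.

\bibitem{BW}
J.~M. Berg and I.~P.~M. Wickramasinghe, ``Vibrational control without averaging,'' \emph{Automatica}, vol.~58, pp. 72--81, 2015.

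\bibitem{HN}
N.~Hatano and D.~R. Nelson, ``Localization transitions in non-Hermitian quantum mechanics,'' \emph{Phys. Rev. Lett.}, vol.~77, pp. 570--573, 1996.

\bibitem{Longhi}
S.~Longhi, ``Tight-binding lattices with an oscillating imaginary gauge field,'' arXiv:1603.09245, 2016.

\end{thebibliography}

\end{document}
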